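\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\dist}{dist}

\title{Steering when someone else chooses the gear: isolated invariant sets and the exact domain of stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
In this paper, we consider a vehicle whose steering is controlled while its speed, including its sign, is imposed from outside and is not known in advance. The model is any smooth, strongly accessible control-affine system with state constraints and convex input constraints. The target is a compact union of complete trajectories, containing no abnormal one. We determine exactly the initial states from which a causal controller can respect the constraints with a margin and converge to the target, uniformly over the speeds that keep the vehicle moving. The only obstructions are isolated invariant sets in the sense of Conley. One controller, with memory, works on the whole domain. This domain can be strictly smaller than the set of states that can be stabilized in each gear separately. For a car with bounded curvature and curvature rate, we compute the exact width of a straight road in which a U-turn can be guaranteed. In the limit of fast steering it is four turning radii, whereas any width above two suffices when the speed is known in advance.

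\section{Introduction}
Path following for wheeled vehicles is usually posed as a steering problem, the speed being left to a driver or to another control loop. Samson \cite{Samson} solved it for chained systems without constraints, for bounded speeds with bounded derivative that may change sign but do not tend to zero; see also \cite{DOS}. Saturated tracking laws, which also act on the speed, were given in \cite{JLN,Lee}. Consolini, Piazzi and Tosques \cite{CPT} treated locally the case where a target point ahead of a car must follow the path. Laghrouche, Harmouche and Chitour \cite{LHC}, continuing \cite{LCHA}, addressed the global target-point problem with bounded controls and a virtual vehicle. They assumed a speed bounded below by a positive constant, and asked what can be done when it is only persistently exciting. Persistent excitation of the input channel of a linear system was studied in \cite{CS}. Recent global parking laws for the car, such as \cite{TKAK}, use the speed as a controlled variable.

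Behind the question of \cite{LHC} lies a more basic one: \emph{what can be achieved by steering alone, when the speed belongs to someone else?} For a positive speed, a change of time removes the difficulty. Asymptotic controllability then implies feedback stabilizability \cite{CLSS}, and domains of safe stabilization can be described by Zubov equations \cite{ML}. When the speed may reverse, every stable mode becomes unstable at each change of gear, and any maneuver may be interrupted or undone. The problem is then a game. Adversarial models have been used to compute safe sets for cars \cite{LvG}, and a game in which one player chooses a direction and the other a sign underlies the approach of Kohn and Serfaty to motion by curvature \cite{KS}. To our knowledge, no necessary and sufficient condition has been given for the stabilization of a constrained nonlinear system under a reversing speed.

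We give such a condition in Theorem~\ref{main}, for strongly accessible control-affine systems and compact targets without abnormal motions. Obstacles, steering stops and jackknife limits are all allowed as constraints, and they are to be respected with a margin. Roughly speaking, a set is invariant if the vehicle can remain in it forever in either gear. A state can be steered to the target, uniformly in the speed, if and only if \emph{the target can grow continuously through invariant sets until it contains that state}. The growth stops exactly at an isolated invariant set \cite{Conley}. If the system has abnormal motions, invariance is understood relative to a compact family of motions that excludes them.

The criterion involves neither the speed nor a strategy. We use it to show that stabilizability in each gear is sufficient for controllable linear systems with convex constraints, but not for a car on a straight road, where we find the critical width. For the car of \cite{LHC} in the free plane, it gives global following of closed paths compatible with the steering bounds, under every uniformly continuous persistently exciting speed.

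The main technical step is a version of the Chow--Rashevskii theorem in which the controller does not know which stretch of road will be traveled again (Lemma~\ref{le:box}). It is proved by running countably many maneuvers at once, each of which advances only when the driver happens to allow it. We also use the virtual vehicle of \cite{EHS,LHC}, the compactness of the control flow \cite{CK}, and the composition of local controllers as in \cite{BRK}. The sliding of arcs in Lemma~\ref{le:slide} is modeled on the continuity principle of complex analysis.

Section II presents the model, and Section III the main theorem and its proof. Section IV draws consequences, and Section V treats the straight road. Section VI concludes, and Section VII contains the proofs of two technical results.

\section{Vehicle model and reference trajectory}
The car of \cite{LHC}, with bounds on its curvature and curvature rate, is
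\begin{equation}\label{car}
\dot x=v\cos\psi,\quad \dot y=v\sin\psi,\quad \dot\psi=v\kappa,\quad \dot\kappa=vu,
\qquad |\kappa|<\bar\kappa,\quad |u|<\bar\rho .
\end{equation}
More generally, we consider
\begin{equation}\label{sys}
\dot z=v(t)f(z,u),\qquad f(z,u)=f_0(z)+\sum_{i=1}^m u_if_i(z),\qquad z\in M,\quad u\in U.
\end{equation}
The set $M$ of permitted states is open in $\R^n$, where some coordinates may be angles modulo $2\pi$. The set $U\subset\R^m$ is open and convex, and the $f_i$ are $C^\infty$. We write $B(A,r)$ for the closed $r$-neighborhood of a set $A$.

A \emph{speed} is any locally integrable $v:[0,\infty)\to\R$. Its \emph{odometer} is $s(t)=\int_0^tv$. A \emph{$\mu$-move} is a time interval at whose ends the values of $s$ differ by at least $\mu$. Let $N_\mu(t)$ be the largest number of non-overlapping $\mu$-moves in $[0,t]$. The speed is \emph{non-resting} if $N_\mu(t)\to\infty$ for some $\mu>0$, or equivalently if $s(t)$ has no finite limit.

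\begin{remark}\label{re:pe}
Suppose that $v$ is uniformly continuous and persistently exciting, i.e., $\int_t^{t+T}v^2\ge c>0$ for all $t$. Each interval of length $T$ contains a time at which $|v|\ge\sqrt{c/T}$, and $v$ then keeps its sign and half of this size for a fixed duration. Hence $N_\mu(t)$ grows at least linearly for some $\mu>0$.
\end{remark}

A \emph{controller} assigns a measurable control $u(\cdot)$ to an initial state $z_0$ and a speed $v$. It must be causal: the restriction of $u$ to $[0,t]$ depends only on $z_0$ and on the restriction of $v$ to $[0,t]$. This includes all well-posed static, dynamic and hybrid feedbacks. Let $\Gamma\subset M$ be a nonempty compact target.

\begin{definition}\label{de:steer}
A controller \emph{steers} a set $A\subset M$ if the following hold for all $z_0\in A$ and all speeds.
\begin{itemize}
\item[(a)] The pair $(z,u)$ remains in $Q\times K$, where $Q\subset M$ and $K\subset U$ are compact sets independent of $z_0$ and $v$.
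\item[(b)] For all $\mu,\epsilon>0$ there is $k$, independent of $z_0$ and $v$, such that $\dist(z(t),\Gamma)\le\epsilon$ whenever $N_\mu(t)\ge k$.
\end{itemize}
The \emph{domain} $\cD$ is the set of states $z_0$ such that some controller steers $\{z_0\}$.
\end{definition}

An \emph{arc} is a solution $(X,u)$ of $X'=f(X,u)$ on an interval, with $u$ Borel and with values in a compact subset of $M\times U$. A \emph{motion} is an arc defined on $\R$. An arc can be followed at any speed: $z(t)=X(s(t))$ solves \eqref{sys} with the control $u(s(t))$. An arc is \emph{abnormal} if there is a nonzero row vector function $p$ such that, on its whole interval,
\begin{equation}\label{abn}
p'=-p\,\partial_zf(X,u),\qquad p\,f_i(X)=0\quad(0\le i\le m).
\end{equation}
An arc with controllable linearization is not abnormal. We suppose throughout that
\begin{itemize}
\item[\textbf{(A1)}] the vector fields $\partial_s+f_0,f_1,\dots,f_m$ are bracket generating on $\R\times M$;
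\item[\textbf{(A2)}] $\Gamma$ is a union of motions with controls in a compact convex set $K_\Gamma\subset U$, and no motion contained in $\Gamma$ is abnormal.
\end{itemize}
Assumption (A1) is the usual strong accessibility rank condition.

The car satisfies (A1), since successive brackets produce $\partial_\psi$ and the lateral and longitudinal translations. It has no abnormal arc. Indeed, \eqref{abn} gives successively $p_\kappa=0$, $p_\psi=0$ and $p_y\cos\psi-p_x\sin\psi=0$, while $pf_0=0$ gives $p_x\cos\psi+p_y\sin\psi=0$.

The target-point problem of \cite{LHC} fits this setting when the path is closed. Let the path be smooth, with arclength $\ell$, tangent angle $\psi_r$ and curvature $|\kappa_r|\le\kappa_{max}$. Let the target point lie at distance $d$ ahead of the car, with $d\kappa_{max}<1$. The equation
\[
\frac{\mathrm d\alpha}{\mathrm d\ell}=\kappa_r-\frac{\sin\alpha}{d}
\]
leaves the interval $|\alpha|\le\arcsin(d\kappa_{max})$ forward invariant, so it has a periodic solution there. Setting $\psi=\psi_r-\alpha$, $\kappa=d^{-1}\tan\alpha$ and $\mathrm ds=\cos\alpha\,\mathrm d\ell$ gives a closed trajectory of the car along which the target point describes the path. If this trajectory satisfies the constraints, we take it as $\Gamma$.

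\section{Control design and invariant sets}
For $Q\subset M$ compact and $K\subset U$ compact and convex, let $\cX(Q,K)$ be the set of motions with values in $Q\times K$. It is compact and metrizable for locally uniform convergence of $X$ and weak-$*$ convergence of $u$ \cite{CK}. Since $f$ is affine in $u$, the transition matrices of the linearization converge locally uniformly along a convergent sequence. Normalizing $|p(0)|=1$, we obtain:
\begin{itemize}
\item[\textbf{(F)}] a limit of motions that are abnormal on $[-L_k,L_k]$, with $L_k\to\infty$, is abnormal.
\end{itemize}

Let $\cX\subset\cX(Q,K)$ be closed and invariant under shifts of the parameter. For a closed set $N$ of states, define the compact set
\[
\Inv N=\{X(0):\ (X,u)\in\cX,\ X(\R)\subset N\}.
\]
A nonempty compact set $S$ is \emph{invariant} if $\Inv S=S$. It is \emph{isolated} if $\Inv B(S,r)=S$ for some $r>0$. A nonempty set $\Inv N$ is invariant, and it is isolated if it lies in the interior of $N$. By compactness of $\cX$, the invariant sets form a compact space for the Hausdorff distance.

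We call $\cX$ a \emph{repertoire} if it contains no abnormal motion and $\Gamma$ is invariant. By (A2), $\cX(\Gamma,K_\Gamma)$ is a repertoire. If the system has no abnormal motion, as is the case for the car, then so is every $\cX(Q,K)$ with $Q\supset\Gamma$ and $K\supset K_\Gamma$.

Finally, the \emph{test speeds} of step $\mu>0$ are
\begin{equation}\label{test}
v(t)=2\mu\,\varepsilon_k\sin^2(\pi t),\qquad k\le t<k+1,\qquad \varepsilon_k\in\{-1,1\}.
\end{equation}
They are $C^1$ and persistently exciting, and they differ only by the gear selected at each stop.

\begin{theorem}\label{main}
Under (A1) and (A2), the following are equivalent for $z_0\in M$.
\begin{itemize}
\item[(i)] $z_0\in\cD$.
\item[(ii)] For some repertoire, every isolated set that contains $\Gamma$ also contains $z_0$.
\item[(iii)] For some repertoire, there is a nondecreasing, Hausdorff continuous family $(S_\lambda)_{0\le\lambda\le1}$ of invariant sets with $S_0=\Gamma$ and $z_0\in S_1$.
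\end{itemize}
The set $\cD$ is an open neighborhood of $\Gamma$. A single controller steers all compact subsets of $\cD$ and ensures $\dist(z(t),\Gamma)\le C\dist(z_0,\Gamma)$ for all $z_0$ near $\Gamma$, all speeds and all $t\geq0$.

If the system has no abnormal motion, the repertoires may be taken of the form $\cX(Q,K)$, and (i)--(iii) are also equivalent to:
\begin{itemize}
\item[(iv)] There are compact sets $Q\subset M$ and $K\subset U$ such that, for each $\mu>0$, some controller keeps $(z,u)$ in $Q\times K$ and achieves $\dist(z(t),\Gamma)\to0$ from $z_0$ for every test speed of step $\mu$.
\end{itemize}
\end{theorem}

The proof occupies the next five subsections. We first show that all invariant sets of a repertoire can be stabilized from neighborhoods of one common size. Chaining these neighborhoods leads to an isolated set, and we then show that the driver can defend any such set.

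A \emph{procedure} is a controller together with a causal stopping rule, such that for each $\mu>0$ the number of $\mu$-moves made while it runs is bounded, independently of the speed and of the permitted initial data. Thus a procedure stops for every non-resting speed. Finitely many procedures run in succession form a procedure, since at most one move straddles each junction.

\subsection{Sliding along a family of arcs}
\begin{lemma}\label{le:box}
Let $Q\subset M$ and $K\subset U$ be compact, and let $a<b$. There are $r_0>0$ and $C_0\ge1$ with the following property. For every arc $Y:[a,b]\to Q$ with control in $K$ and every $r\in(0,r_0]$, there is a procedure which
\begin{itemize}
\item starts from any odometer value $s\in[a,b]$ and any state with $|z-Y(s)|\le2r$;
\item keeps $s\in[a,b]$, $u\in B(K,r)$ and $|z-Y(s)|\le C_0r$;
\item stops as soon as $|z-Y(s)|\le r$ or $s\in\{a,b\}$.
\end{itemize}
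\end{lemma}
The proof is given in Section VII-A.

\begin{lemma}\label{le:slide}
Let $a<0<b$, and let $Y_\lambda:[a,b]\to M$, $0\le\lambda\le1$, be arcs with controls in a compact set $K\subset U$, continuous in $(\lambda,s)$. For each $\epsilon>0$ there are $r>0$ and a procedure which starts from $s=0$ and $|z-Y_1(0)|\le r$, keeps
\[
s\in[a,b],\qquad u\in B(K,\epsilon),\qquad \min_\lambda|z-Y_\lambda(s)|\le\epsilon,
\]
and stops with $s\in\{a,b\}$ or $|z-Y_0(s)|\le\epsilon$.
\end{lemma}
\begin{proof}
Let $Q$ be the union of the arcs, and take $r\le\min(r_0,\epsilon/C_0)$. Choose $1=\lambda_0>\dots>\lambda_k=0$ so that consecutive arcs are uniformly within $r$ of each other. Apply Lemma~\ref{le:box} to $Y_{\lambda_1},\dots,Y_{\lambda_k}$ in turn, stopping early if $s\in\{a,b\}$.
\end{proof}

\subsection{Local stabilization of invariant sets}
\begin{proposition}\label{pr:loc}
For each repertoire $\cX\subset\cX(Q,K)$ there are $\delta,C>0$, with $B(Q,C\delta)\subset M$ and $B(K,C\delta)\subset U$, such that the following holds. For every invariant set $S$ and every $h\in(0,\delta]$, some procedure starts from any state in $B(S,h)$, keeps $z\in B(S,Ch)$ and $u\in B(K,Ch)$, and stops in $B(S,h/2)$.
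\end{proposition}
The proof is given in Section VII-B. It places the vehicle on an arc that approaches $S$ in both directions. A long run in either gear then brings the vehicle closer to $S$, and short runs are exploited by Lemma~\ref{le:slide}.

\subsection{Growth of the target}
Fix a repertoire and $h>0$, and define
\begin{equation}\label{iter}
T_0=\Gamma,\qquad T_{k+1}=\Inv B(T_k,h).
\end{equation}
\begin{lemma}\label{le:chain}
The sequence \eqref{iter} is nondecreasing and eventually constant, and its final value is isolated.
\end{lemma}
\begin{proof}
Each $T_k$ is invariant, so $T_k\subset T_{k+1}\subset Q$. The union of the $T_l$ is totally bounded, hence contained in $B(T_k,h)$ for some $k$. By invariance, $T_l\subset T_{k+1}$ for all $l$. In particular, $T_{k+1}=\Inv B(T_{k+1},h)$.
\end{proof}

\begin{lemma}\label{le:equiv}
For each fixed repertoire, the properties in (ii) and (iii) are equivalent.
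\end{lemma}
\begin{proof}
Assume (iii), and let $S=\Inv B(S,r)$ contain $\Gamma$. The set of $\lambda$ with $S_\lambda\subset S$ is closed and contains $0$. It is open, because an invariant subset of $B(S,r)$ lies in $S$. Hence $z_0\in S_1\subset S$.

Assume (ii). For each $h$, Lemma~\ref{le:chain} gives a finite increasing chain of invariant sets, with steps of Hausdorff distance at most $h$, from $\Gamma$ to a set containing $z_0$. Regard these chains as subsets of the compact space of invariant sets, and let $\mathcal C$ be a Hausdorff limit of them along a sequence $h\to0$. Then $\mathcal C$ is compact, connected and totally ordered by inclusion. Its least element is $\Gamma$, and one of its elements contains $z_0$.

We parametrize $\mathcal C$ by a size function, in the manner of Whitney. Let $(q_i)$ be dense in $Q$. The function $S\mapsto-\sum_i2^{-i}\dist(q_i,S)$ is continuous and strictly increasing for inclusion. It therefore maps $\mathcal C$ homeomorphically onto a compact interval, possibly a point. Its inverse gives the required family.
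\end{proof}

\subsection{The driver's strategy}
Fix $z_0$, $\mu$ and a controller that keeps $(z,u)$ in $Q\times K$ for all test speeds of step $\mu$. Suppose that $\varepsilon_0,\dots,\varepsilon_{k-1}$ have been chosen, which determines $z(k)$. Continuing with $+1$ forever, and parametrizing by $s(t)-s(k)$, gives an arc on $[0,\infty)$. Continuing with $-1$ forever gives an arc on $(-\infty,0]$. Together they form a motion in $\cX(Q,K)$ with $X(0)=z(k)$. We call it the \emph{plan} of the controller at time $k$.

\begin{lemma}\label{le:driver}
Suppose that all plans belong to a closed shift-invariant set $\cX\subset\cX(Q,K)$. Let $S=\Inv B(S,r)$ be isolated, with $z_0\notin S$, and let $\mu\max_{Q\times K}|f|\le r/2$. Then, for some test speed of step $\mu$, one has $\dist(z(k),S)>r/2$ for infinitely many $k$.
\end{lemma}
\begin{proof}
Suppose that $z(k)\notin S$. The plan $X$ at time $k$ cannot remain in $B(S,r)$, so $\dist(X(\sigma),S)>r$ for some $\sigma$. Choose an integer $l\ne0$ with $|l\mu-\sigma|\le\mu$, and give the next $|l|$ signs the sign of $l$. By causality, $z(k+|l|)=X(l\mu)$. This point is at distance greater than $r/2$ from $S$, and the construction can be repeated.
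\end{proof}

\subsection{Final step}
\begin{proof}[Proof of Theorem~\ref{main}]
\emph{(ii) implies (i).} Take $\delta$ from Proposition~\ref{pr:loc} and $h=\delta/2$ in \eqref{iter}. By Lemma~\ref{le:chain}, $z_0\in T_k$ for some $k$. Since
\[
B(T_{i+1},\delta/2)\subset B(T_i,\delta),
\]
one procedure leads from $B(T_{i+1},\delta/2)$ to $B(T_i,\delta/2)$. After $k$ procedures, the state is in $B(\Gamma,\delta/2)$. We continue with the procedures for $S=\Gamma$ and $h=2^{-i}\delta$, $i=1,2,\dots$. If their stopping times accumulate at a finite time, the state is then in $\Gamma$, and we follow a motion of the repertoire contained in $\Gamma$ from there on.

The pair $(z,u)$ remains in $B(Q,C\delta)\times B(K,C\delta)$. Once the procedure with $h=2^{-i}\delta$ has started, the distance to $\Gamma$ never exceeds $2^{-i}C\delta$. This happens after a bounded number of $\mu$-moves. Hence the controller steers the whole neighborhood $B(T_k,\delta/2)$ of $z_0$.

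\emph{(i) implies (ii).} Take a controller that steers $\{z_0\}$. Enlarge $Q$ and $K$ so that $Q\supset\Gamma$ and $K$ is convex and contains $K_\Gamma$. By Definition~\ref{de:steer}(b), applied to $N_1$, there is a function $\omega$ tending to zero at infinity such that all plans, for all steps $\mu$, satisfy $\dist(X(\sigma),\Gamma)\le\omega(|\sigma|)$. Let $\cX$ consist of the motions in $\cX(Q,K)$ for which there is $\tau\in\R$ with
\begin{equation}\label{decay}
\dist(X(\tau+\sigma),\Gamma)\le\omega(|\sigma|)\qquad\text{for all }\sigma\in\R .
\end{equation}
This set is shift-invariant and contains $\cX(\Gamma,K)$. It is closed: along a subsequence of a convergent sequence, either the numbers $\tau$ converge and \eqref{decay} passes to the limit, or $|\tau|\to\infty$ and the limit lies in $\Gamma$. It contains no abnormal motion. Otherwise, shifting such a motion to infinity and using (F) would give an abnormal motion in $\Gamma$, contrary to (A2).

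Thus $\cX$ is a repertoire containing all plans. If an isolated set contained $\Gamma$ but not $z_0$, Lemma~\ref{le:driver} with a small $\mu$ would contradict convergence to $\Gamma$. With Lemma~\ref{le:equiv}, this proves the equivalence of (i)--(iii).

\emph{A single controller.} Use the repertoire $\cX(\Gamma,K_\Gamma)$, and let $O_0$ be the interior of $B(\Gamma,\delta)$. From $z_0\in O_0\setminus\Gamma$, run the above sequence of procedures starting at the smallest $h=2^{-i}\delta\ge\dist(z_0,\Gamma)$. From $z_0\in\Gamma$, follow a motion in $\Gamma$. This steers $O_0$, with $\dist(z(t),\Gamma)\le2C\dist(z_0,\Gamma)$.

We have seen that each point of $\cD$ has an open neighborhood steered by one controller. So $\cD$ is open, and it is covered by countably many such sets $O_0,O_1,\dots$. Use the controller of the first set that contains $z_0$. A compact subset of $\cD$ involves only finitely many of them, and is therefore steered.

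\emph{The last assertion.} Clearly (i) implies (iv). Assume (iv) and the absence of abnormal motions. After enlarging $Q$ and $K$, the set $\cX(Q,K)$ is a repertoire containing all plans. Lemma~\ref{le:driver} gives (ii) for this repertoire, and Lemma~\ref{le:equiv} gives (iii).
\end{proof}

\begin{remark}
For $\cX=\cX(Q,K)$, the set $\Inv N$ is the intersection of the forward and backward viability kernels of $N\cap Q$. Without abnormal motions, the domain of the game is thus determined, through \eqref{iter}, by problems with only one player.
\end{remark}

\begin{remark}
Suppose that there is no abnormal motion. Let $H:M\to[0,\infty)$ be continuous and proper, with $H^{-1}(0)=\Gamma$ and no local minimum outside $\Gamma$. Its sublevel sets vary continuously. If a smooth feedback with values in $U$ conserves $H$, they are invariant, and $\cD=M$. The designs of \cite{JQ,Samson} rest on such a conserved quantity. The implication from (i) to (iii) is a converse: a continuous nested family of invariant sets exists whenever any controller does.
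\end{remark}

\section{Stabilization of the car and other consequences}
\begin{corollary}\label{co:def}
Let $(R_\lambda)_{0\le\lambda\le1}$ be a continuous family of invariant sets of one repertoire, not necessarily nested. If $R_0\subset\cD$, then $R_\lambda\subset\cD$ for all $\lambda$.
\end{corollary}
\begin{proof}
Let $R\subset\cD$ be invariant. For large $i$, the set $B(R,2^{-i}\delta)$ is a compact subset of $\cD$, and $i$ procedures lead to it from $B(R,\delta)$. Hence $B(R,\delta)\subset\cD$. Apply this along a fine subdivision of $[0,1]$.
\end{proof}

\begin{corollary}\label{co:plane}
Let $M=SE(2)\times\Sigma$, where $\Sigma$ is the set of permitted steering and hitch configurations, and let \eqref{sys} be invariant under rigid motions of the plane. Under (A1) and (A2), $\cD=SE(2)\times J$ for some open set $J\subset\Sigma$. For the car \eqref{car} in the free plane and any closed motion $\Gamma$, one has $\cD=M$.
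\end{corollary}
\begin{proof}
Let $z_0\in\cD$, with $\cX$ and $S_1\subset\cD$ as in (iii). Let $g_\lambda$ be a path of rigid motions starting at the identity. Then $\bigcup_\lambda g_\lambda\cX$ is a repertoire, and Corollary~\ref{co:def} applied to $g_\lambda S_1$ gives $g_1z_0\in\cD$.

For the car, $J$ contains a nonzero curvature of $\Gamma$, say a positive one. Circles with this curvature lie in $\cD$, and varying their radius gives $(0,\bar\kappa)\subset J$. For small $c>0$, consider the motions with $\kappa(s)=c(1+2\lambda\cos 2cs)$, $0\le\lambda\le1$. They are closed, because $\psi(s+\pi/c)=\psi(s)+\pi$. Hence $[-c,3c]\subset J$. Circles of negative curvature then give $J=(-\bar\kappa,\bar\kappa)$.
\end{proof}
With Remark~\ref{re:pe}, this answers the persistent excitation question of \cite{LHC} for closed paths and uniformly continuous speeds, by means of a controller with memory.

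Let $\cD^*$ be the union of the motions that tend to $\Gamma$ as $s\to\pm\infty$. It consists of the states that can be brought to $\Gamma$ both when $v\equiv1$ and when $v\equiv-1$, so $\cD\subset\cD^*$. The difference between the two sets is due entirely to ignorance of the future speed.

\begin{proposition}\label{pr:known}
A state belongs to $\cD^*$ if and only if, for every non-resting speed known in advance, some control keeps $(z,u)$ in a compact subset of $M\times U$ and achieves $\dist(z(t),\Gamma)\to0$.
\end{proposition}
\begin{proof}
The ``if'' part follows by taking $v\equiv\pm1$. Conversely, let $X$ be a motion tending to $\Gamma$ in both directions, with $X(0)=z_0$. Choose $\delta$ with $B(\Gamma,\delta)\subset\cD$, and $T$ with $X(s)\in B(\Gamma,\delta/2)$ for $|s|\ge T$. If the odometer is unbounded, follow $X$ until $|s|=T$. If $|s(t)|<b$ for all $t$, apply Lemma~\ref{le:slide} on $[-b,b]$ to
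\[
Y_\lambda(s)=X\big(s+(1-\lambda)(T+b)\big),
\]
with a small $\epsilon\le\delta/2$. The procedure stops, and it can only do so near $Y_0$. In both cases the state has entered $\cD$.
\end{proof}

\begin{corollary}
Let $f(z,u)=Az+Bu$ with $(A,B)$ controllable. Let $M\subset\R^n$ and $U$ be open convex neighborhoods of the origin, and let $\Gamma=\{0\}$. Then $\cD=\cD^*$, and this set is the union of all motions.
\end{corollary}
\begin{proof}
Controllability gives (A1) and excludes abnormal motions. If $S$ is the closure of a motion, then $S_\lambda=\bigcup_{0\le\tau\le\lambda}\tau S$ satisfies (iii).
\end{proof}

\section{Example: a U-turn on a straight road}
Let the car follow the axis $y=0$, which keeps its target point on the same line. Suppose that the point $(x,y)$ must remain in the road $|y|<\Delta/2$. After dropping $x$, the state is $z=(y,\psi,\kappa)$ and the target is $\Gamma=\{0\}$. As in Section II, (A1) holds and there is no abnormal arc. Set $R=1/\bar\kappa$ and
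\[
k(\phi)=\min\big(\bar\kappa,\sqrt{2\bar\rho\phi}\big),\qquad
W(\beta)=2\int_0^\beta\frac{\sin\phi}{k(\beta-\phi)}\,\mathrm d\phi,\qquad
\Delta_1=2\int_0^{\pi/2}\frac{\sin\phi}{k(\phi)}\,\mathrm d\phi .
\]
The function $W$ is continuous on $[0,\pi]$, and $W(0)=0$.

\begin{theorem}\label{th:road}
For $0\le\theta\le\pi$, the state $(0,\theta,0)$ belongs to $\cD$ if and only if $\Delta>\max_{[0,\theta]}W$. In particular, a car facing the wrong way on the center line, with straight wheels, belongs to $\cD$ if and only if
\[
\Delta>\Delta^*:=\max_{[0,\pi]}W .
\]
The same state belongs to $\cD^*$ as soon as $\Delta>\Delta_1$. One has $\Delta^*\ge\Delta_1+2R$, and $(\Delta_1,\Delta^*)\to(2R,4R)$ as $\bar\rho\to\infty$.
\end{theorem}
\begin{proof}
Suppose that $\Delta>\max_{[0,\theta]}W$, and choose $c\in(0,1)$ with $c\Delta>\max_{[0,\theta]}W$. For $0<\beta\le\theta$, consider the slalom through $(0,\beta,0)$ on which $\psi$ oscillates between $\beta$ and $-\beta$, with $|\kappa|=c\,k(\beta-|\psi|)$. Its control satisfies $|u|\le c^2\bar\rho$. Its four quarter periods change $y$ by $W(\beta)/(2c)$, with signs $+,-,-,+$. It is therefore a closed motion inside the road. These closed curves depend continuously on $\beta$ and shrink to $\Gamma$ as $\beta\to0$. Their unions over $0\le\beta\le\lambda\theta$ satisfy (iii).

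Suppose now that $\Delta\le\max_{[0,\theta]}W$, and consider a repertoire $\cX(Q,K)$. On $Q$ we have $|y|\le\Delta'/2$ for some $0<\Delta'<\Delta$. Choose $\beta\in(0,\theta)$ with $W(\beta)>\Delta'$, and let $N=\{|\psi|\le\beta\}$. We claim that no motion in $N$ meets the boundary of $N$. Then $\Inv N$ is isolated, contains $\Gamma$ and omits $(0,\theta,0)$, so (ii) fails.

By symmetry, suppose that a motion in $N$ has $\psi(0)=\beta$. The function $g=\beta-\psi$ is nonnegative on $\R$, and $|g''|\le\bar\rho$. Thus $g+g'\tau+\bar\rho\tau^2/2\ge0$ for all $\tau$, so $g'^2\le2\bar\rho g$. It follows that $|\psi'|\le k(\beta-\psi)$.

On the maximal interval around $0$ where $\psi>0$, the coordinate $y$ increases. On each side of $0$ in this interval, the infimum of $\psi$ is zero, since otherwise $y$ would be unbounded. Each side therefore contributes to the increase of $y$ the amount
\[
\int\sin\psi\,\mathrm ds\ \ge\ \int_{\{\psi<\beta\}}\frac{\sin\psi\,|\psi'|}{k(\beta-\psi)}\,\mathrm ds\ \ge\ \frac{W(\beta)}2 .
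\]
This contradicts $W(\beta)>\Delta'$ and proves the claim.

If $\Delta>\Delta_1$, choose $c\in(0,1)$ with $c\Delta>\Delta_1$. In forward gear, a shallow lane change leads from $(0,\pi,0)$ to $(-\Delta_1/(2c),\pi,0)$. The turn with $\kappa=-c\,k(\min(\psi,\pi-\psi))$ then leads to $(\Delta_1/(2c),0,0)$, and a second lane change leads to the origin. The symmetry $(s,y,\psi,\kappa)\mapsto(-s,-y,\psi,-\kappa)$ gives the maneuver in reverse gear. Hence $(0,\pi,0)\in\cD^*$.

Finally, $W(\pi)=2\int_0^\pi\sin\phi\,\mathrm d\phi/k(\phi)\ge\Delta_1+2R$. As $\bar\rho\to\infty$, we have $1/k\to R$ in $L^1(0,\pi)$. So $\Delta_1\to2R$, and $W(\beta)\to2R(1-\cos\beta)$ uniformly.
\end{proof}

For $\Delta<\Delta^*$, the obstruction does not depend on the safety margin. The same isolated set exists for the closed constraints $|y|\le\Delta/2$, $|\kappa|\le\bar\kappa$, $|u|\le\bar\rho$. By Lemma~\ref{le:driver}, every controller either violates these constraints or fails to converge for some test speed.

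As a numerical illustration, take $R=5$ m and $\bar\rho=0.1$ m$^{-2}$. Then $\Delta_1\approx10.1$ m and $\Delta^*\approx20.3$ m. On a road $15$ m wide, the U-turn can be made for every non-resting speed announced in advance, yet no causal controller can guarantee it.

\section{Conclusion}
Under (A1) and (A2), we have characterized the states that can be stabilized by steering alone when the speed may reverse without notice. The target must grow continuously through invariant sets, and the driver can defend any isolated invariant set that stops this growth. The controller uses memory, is discontinuous, and assumes exact knowledge of the state and of the odometer. Robustness and explicit convergence rates have not been addressed, nor have noncompact paths other than those reduced to a compact target by symmetry.

\section{Proof of technical lemmas}
\subsection{Proof of Lemma \ref{le:box}}
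\emph{Step 1: coordinates.} Approximate the control of $Y$ in $L^1$ by a piecewise constant control $\bar u$ with values in $K$, so that the corresponding arc $\bar Y$ from $Y(a)$ stays within $r/2$ of $Y$. Let $\Phi_s(\xi)$ be the solution at $s$, with control $\bar u$, starting from $Y(a)+\xi$ at $a$.

By Gronwall's lemma, the distance between $\bar Y$ and a nearby solution changes by at most a factor $C_1\ge1$, in either direction, where $C_1$ depends only on $Q$, $K$ and $b-a$. Put $\varrho=3C_1r$ and $C_0=7C_1^2$. For $r_0$ small enough, depending on the same data, $\Phi_s(\xi)$ is defined for $|\xi|\le4\varrho$ and $B(K,r_0)\subset U$.

Write $z=\Phi_s(\xi)$ and $u=\bar u(s)+w$. Then \eqref{sys} becomes
\begin{equation}\label{xi}
\dot\xi=v\,G(s,\xi)w,\qquad G(s,\xi)=\big(\partial_\xi\Phi_s(\xi)\big)^{-1}(f_1,\dots,f_m)(\Phi_s(\xi)).
\end{equation}
The initial value satisfies $|\xi_0|\le\varrho$. It suffices to keep $|w|\le r$ and $|\xi|<2\varrho$, and to reach $|\xi|\le r/(2C_1)$ unless $s$ reaches $a$ or $b$ first. We may assume $\xi_0\ne0$, and we set $\nu=-\xi_0/|\xi_0|$. Let $\Lambda\ge1$ bound both $G$ and its Lipschitz constant in $\xi$ for $|\xi|\le4\varrho$.

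\emph{Step 2: maneuvers.} Enumerate as $I_1,I_2,\dots$ the open subintervals of $[a,b]$ with rational ends on which $\bar u$ is constant. A \emph{maneuver} in $I_j$ of amplitude $\alpha$ consists of points $\sigma_0,\dots,\sigma_l\in I_j$ and vectors $w_1,\dots,w_l$ such that
\[
l\le4(n+1),\qquad \sum_i|\sigma_i-\sigma_{i-1}|\le1,\qquad |w_i|\le\alpha,
\]
and $\sigma_0=\sigma_l$ is the midpoint of $I_j$. It acts on $\xi$ by solving $\mathrm d\xi/\mathrm d\sigma=G(\sigma,\xi)w_i$ along each \emph{leg} from $\sigma_{i-1}$ to $\sigma_i$ in turn.

By (A1), the fields $\partial_\sigma+G(\sigma,\xi)w$, $|w|\le\alpha$, are bracket generating over $I_j$. We use the local Chow--Rashevskii theorem in the following form \cite{Krener}. For a bracket generating family in dimension $n+1$, concatenations of at most $2(n+1)$ integral curves, run forward or backward for an arbitrarily small total time, reach a neighborhood of the initial point.

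We apply this at the midpoint of $I_j$ and at each $\xi$ with $|\xi|\le3\varrho$. These concatenations can be reversed and joined in pairs. By Lebesgue's covering lemma, there is $\eta(j,\alpha)\in(0,\alpha]$ such that any two points of this ball at distance at most $\eta(j,\alpha)$ are joined by a maneuver in $I_j$ of amplitude $\alpha$.

Let $0<\gamma\le\min(r,1)/(4\Lambda)$, to be decreased later. Define $\alpha_1=\gamma/2$, $\eta_j=\eta(j,\alpha_j)$ and $\alpha_{j+1}=\eta_j/2$. Then
\begin{equation}\label{hier}
\sum_j\eta_j\le\sum_j\alpha_j\le\gamma,\qquad \sum_{k>j}\alpha_k\le\eta_j .
\end{equation}

\emph{Step 3: the controller.} We set $w=\sum_jw^j$, where $w^j$ is produced by an agent attached to $I_j$. Agent $j$ outputs zero until the distance $\int|v|$ traveled since the start reaches $j$, and then until $s$ reaches the midpoint of $I_j$. From then on it performs maneuvers one after another. At the starting time $t'$ of each, it selects a maneuver of amplitude $\alpha_j$ that takes $\xi(t')$ to $\xi(t')+\eta_j\nu$.

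A leg is performed as follows. Let $\pi(t)$ be the maximum of $s$ since the start of the leg if $\sigma_i>\sigma_{i-1}$, and the minimum otherwise. The agent outputs $w^j=w_i$ when $s(t)=\pi(t)$, and zero otherwise. The leg ends when $\pi=\sigma_i$. At that time $s=\sigma_i$, and the next leg starts. Almost everywhere,
\begin{equation}\label{pointer}
v\,G(s,\cdot)w^j=\dot\pi\,G(\pi,\cdot)w_i .
\end{equation}
Hence an agent acting alone would perform its maneuver exactly, whatever the reversals of $v$. Moreover, $\int|vw^j|\le\alpha_j$ over each maneuver.

Each maneuver of agent $j$ requires a distance of at least $\eta_j/(\Lambda\alpha_j)$. Only finitely many agents are active on a bounded time interval. So only finitely many selections occur on it, and the closed loop is well defined and causal. Also, $|w|\le\gamma\le r$.

Let $m_j(t)$ be the number of maneuvers completed by agent $j$, and put $D(t)=\sum_jm_j(t)\eta_j$. We study the process up to the first time at which $D\ge|\xi_0|$, or $|\xi|=2\varrho$, or $s\in\{a,b\}$. Up to and including that time, $D\le|\xi_0|+\gamma$.

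\emph{Step 4: interference between agents.} Write $\xi=\xi_0+\sum_jc_j$, where $c_j(t)=\int^tv\,G(s,\xi)w^j$, the integral being taken from the start. The variation of $c_j$ during one maneuver of agent $j$ is at most $\Lambda\alpha_j$. Let $J=[t',t'']$ be the time interval of a completed maneuver of agent $j$, and set
\[
E_J=|c_j(t'')-c_j(t')-\eta_j\nu|,\qquad O_J=\sum_{k\ne j}\ \sup_{t\in J}|c_k(t)-c_k(t')| .
\]
Let $\tilde\xi$ solve \eqref{xi} on $J$ with $w=w^j$ and $\tilde\xi(t')=\xi(t')$. By \eqref{pointer}, $\tilde\xi(t'')=\xi(t')+\eta_j\nu$. Subtracting the two equations gives
\[
\sup_J|\xi-\tilde\xi|\le O_J+\Lambda\alpha_j\sup_J|\xi-\tilde\xi|,\qquad
E_J\le\Lambda\alpha_j\sup_J|\xi-\tilde\xi| .
\]
Therefore $E_J\le2\Lambda\alpha_jO_J$.

Fix a time, and let $E$ be the finite sum of the $E_J$ over all maneuvers completed by then. We sum $O_J$ over the completed maneuvers of agent $j$. An agent $k<j$ contributes at most the total variation of $c_k$, which is at most $\Lambda\alpha_k(m_k+1)$. For $k>j$, an increment of $c_k$ inside $J$ consists of at most two partial maneuvers, each of size at most $\Lambda\alpha_k$, and of whole maneuvers $J'\subset J$, each of size at most $\eta_k+E_{J'}$. With \eqref{hier}, we get
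\[
\sum_{J\text{ of agent }j}O_J\le\Lambda\sum_{k<j}\alpha_k(m_k+1)+2\Lambda m_j\eta_j+D+E .
\]
Multiply by $2\Lambda\alpha_j$ and sum over $j$. In the first term, exchange the sums and use $\sum_{j>k}\alpha_j\le\eta_k$. This yields
\[
E\le2\Lambda^2\gamma(D+\gamma)+4\Lambda^2\gamma D+2\Lambda\gamma(D+E).
\]
Since $2\Lambda\gamma\le1/2$, it follows that $E\le16\Lambda^2\gamma(D+\gamma)$. The unfinished maneuvers contribute at most $\Lambda\gamma$, so
\[
|\xi-\xi_0-D\nu|\le16\Lambda^2\gamma(\varrho+2\gamma)+\Lambda\gamma .
\]
Choose $\gamma$ so small that $\gamma$ plus the right-hand side is at most $r/(2C_1)$. Then $|\xi|=2\varrho$ never occurs, and $D\ge|\xi_0|$ implies $|\xi|\le r/(2C_1)$.

\emph{Step 5: termination.} Fix $\mu>0$. Choose $j_0$ such that every subinterval of $[a,b]$ of length $\mu$ contains one of $I_1,\dots,I_{j_0}$. After $\lceil j_0/\mu\rceil$ $\mu$-moves, the distance traveled is at least $j_0$. Each later $\mu$-move visits every point of some $I_j$ with $j\le j_0$. It therefore ends the initial wait of agent $j$ or completes one of its legs. Agent $j$ completes at most $4(n+1)(\varrho/\eta_j+1)$ legs before $D\ge|\xi_0|$. The number of $\mu$-moves is thus bounded independently of the speed and of the initial data. \hfill$\square$

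\subsection{Proof of Proposition \ref{pr:loc}}
For $(X,u)\in\cX$, let $A=\partial_zf(X,u)$ and $F=(f_0,\dots,f_m)(X)$. Let $\Psi'=A\Psi$ with $\Psi(0)=I$. For $L>0$, let $P_+$ and $P_-$ be the integrals of $\Psi^{-1}FF^T\Psi^{-T}$ over $[0,L]$ and $[-L,0]$. Such a Gramian is singular exactly when the motion is abnormal on the corresponding interval. By (F), shift invariance and compactness, there is $L$ such that no motion of $\cX$ is abnormal on an interval of length $L$. By continuity, the matrices $P_\pm^{-1}$ are then bounded on $\cX$.

Let $z_0\in B(S,h)$. Choose a motion of $\cX$ contained in $S$ such that $e_0=z_0-X(0)$ satisfies $|e_0|\le h$. Define $w=(w_0,\dots,w_m)$ by
\[
w(\sigma)=\mp F(\sigma)^T\Psi(\sigma)^{-T}P_\pm^{-1}e_0\quad\text{for }0<\pm\sigma\le L,
\qquad w(\sigma)=0\quad\text{otherwise}.
\]
The solution of $e'=Ae+Fw$, $e(0)=e_0$, vanishes for $|\sigma|\ge L$. For $0\le\lambda\le1$, solve
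\[
Z_\lambda'=f(Z_\lambda,u)+\lambda\sum_{i=0}^mw_if_i(Z_\lambda),\qquad Z_\lambda(0)=X(0)+\lambda e_0 .
\]
By Taylor's formula and Gronwall's lemma, there are $\delta$ and $C_2$, depending only on $\cX$, $Q$ and $K$, such that for $h\le\delta$ these solutions exist on $[-3L,3L]$ and satisfy
\[
|w|+|e|\le C_2h,\qquad |Z_\lambda-X-\lambda e|\le C_2h^2 .
\]
We may assume that $C_2\delta\le1/4$.

The input $w_0$ plays the role of the speed correction of a virtual vehicle, and a change of parameter removes it. Put $s=\int_0^\sigma(1+\lambda w_0)$, so that $|s-\sigma|\le L/4$, and define $Y_\lambda(s)=Z_\lambda(\sigma)$ for $|s|\le2L$. This is an arc with controls
\[
\frac{u_i+\lambda w_i}{1+\lambda w_0},\qquad 1\le i\le m .
\]
The family is continuous in $(\lambda,s)$, with $Y_0=X$ and $Y_1(0)=z_0$. Its states and controls are within $C_3h$ of $S$ and $K$, where $C_3$ is independent of $S$, $h$ and $z_0$. The endpoints $Y_\lambda(\pm2L)$ correspond to $|\sigma|\ge L$, so they lie within $C_2h^2\le h/4$ of $S$.

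Reset the odometer to zero and apply Lemma~\ref{le:slide} with $\epsilon=h/4$. From a neighborhood of $z_0$, we obtain a procedure that stops in $B(S,h/2)$, whichever of its two stopping conditions occurs. It respects the required bounds with $C=C_3+1$. Decrease $\delta$ so that $B(Q,C\delta)\subset M$ and $B(K,C\delta)\subset U$. Finitely many of these neighborhoods cover the compact set $B(S,h)$. Selecting one of them according to the initial state gives the required procedure. \hfill$\square$

\end{document}
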